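# Moment identification for threshold Ornstein–Uhlenbeck processes with unknown thresholds: a sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold Ornstein–Uhlenbeck process with at most $m\ge2$ regimes and known diffusion parameter has $3m-1$ unknown parameters, thresholds included. We prove that the smallest number of stationary moments $\mathbb E f_j(X_\infty)$ which determine its drift is $4m-2$. The lower bound holds for all fixed integrable functions $f_j$ of a single observation, and its proof uses Lovász's matroid parity theorem. The first $4m-2$ power moments attain the bound. If the drift jumps at each of the $m-1$ thresholds, they give a strongly consistent and asymptotically normal estimator at any fixed time step. With only the first $3m-1$ power moments, the estimating equations can have $2^{m-1}$ solutions with nonsingular Jacobians.

## 1. Introduction

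Let $W$ be a standard Brownian motion, and consider the threshold Ornstein–Uhlenbeck (OU) process

$$
dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad b(x)=\sum_{i=1}^m(\beta_i-\alpha_ix)\,\mathbf 1(\theta_{i-1}<x\le\theta_i).\tag{1.1}
$$

Here $m\ge2$, $X_0\in\mathbb R$, $\alpha_i>0$, $\beta_i\in\mathbb R$ and $-\infty=\theta_0<\theta_1<\dots<\theta_m=\infty$. Write $\mathcal B_m$ for the set of all such functions $b$. Adjacent regimes may have equal coefficients. We call $b$ *regular* if its jumps $J_i=b(\theta_i+)-b(\theta_i)$, $1\le i\le m-1$, are all nonzero. A regular drift determines the parameter $\vartheta=(\alpha,\beta,\theta)\in\mathbb R^{3m-1}$.

Suppose that $X_h,\dots,X_{Nh}$ are observed, with $h>0$ fixed. Hu and Xi (2020) choose functions $f_1,\dots,f_K$ and solve

$$
\frac1N\sum_{l=1}^Nf_j(X_{lh})=\int_{\mathbb R}f_j(x)\psi_b(x)\,dx,\qquad j=1,\dots,K,\tag{1.2}
$$

where $\psi_b$ is the invariant density. Their starting point is one equation per unknown. They note that $\sigma$ cannot be separated from the drift in this way, and they prove consistency and asymptotic normality for two regimes with $\sigma$ and the threshold known. Their main difficulty is the global uniqueness of the solution.

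We determine how many equations (1.2) are needed when the thresholds are unknown. We take $\sigma>0$ as known; otherwise our statements apply to $b/\sigma^2$. A *test function* is a Borel function $f$ with $\int|f(x)|e^{-cx^2}dx<\infty$ for all $c>0$. This is just the condition for (1.2) to make sense on all of $\mathcal B_m$. Test functions *identify* a class of drifts if the right-hand sides of (1.2) determine $b$ within that class.

Thresholds have been estimated from continuous records by Kutoyants (2012) and Su and Chan (2015). For discrete data, Yu et al. (2020) study an approximate likelihood numerically. Mazzonetto and Pigato (2024) and Han and Zhang (2024) prove limit theorems for drift estimators with given thresholds.

The closest results on the number of moments concern power moments in other models. Batenkov (2009) and Batenkov and Binyamini (2013) study piecewise solutions of a linear differential equation. The latter paper bounds the number of moments needed from above, using the fact that a difference of two solutions has at most twice as many break points. A mixture of $m$ normal laws also has $3m-1$ parameters. Its first $3m-1$ moments generically leave finitely many candidates (Améndola et al., 2018), and Pearson (1894) already met two candidates for $m=2$. Its first $4m-2$ moments determine it (Kalai et al., 2010; Moitra and Valiant, 2010). Our upper bounds use the same classical method as these last two papers, a count of sign changes (Karlin and Studden, 1966).

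Our main contribution is a lower bound that no choice of test functions avoids. We know of no earlier bound of this kind that exceeds the number of parameters, either for (1.1) or for the models just mentioned. The results are as follows.

1. In Section 3.1 we show that no $4m-3$ test functions identify $\mathcal B_m$. If $m=2$, or if the test functions are real analytic, they do not even identify the regular drifts. Under a growth and smoothness condition, which the powers satisfy, no measurable function of the corresponding averages is a consistent estimator.
2. In Section 3.2 we show that $x,x^2,\dots,x^{4m-2}$ identify $\mathcal B_m$. At regular drifts they give a strongly consistent and asymptotically normal estimator of $\vartheta$, without any prior bound on the parameters.
3. In Section 3.3 the drift is regular and the signs of $J_1,\dots,J_{m-1}$ are known. If this sequence changes sign $s$ times, then $x,\dots,x^K$ identify the drift exactly when $K\ge4m-3-s$.

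Section 2 contains preliminaries, Section 4 gives examples with as many equations as unknowns, and Section 5 concludes. Two longer proofs are in the appendices.

## 2. Invariant density and sign changes

We use the following known facts.

**Proposition 2.1.** *Let $b\in\mathcal B_m$, $h>0$ and $X_0\in\mathbb R$.*

*(a) The invariant density is $\psi_b(x)=C\exp\big(2\sigma^{-2}\int_0^xb\big)$.*

*(b) For a vector $f=(f_1,\dots,f_K)$ of test functions, $\widehat M_N:=N^{-1}\sum_{l\le N}f(X_{lh})$ converges almost surely to $M(b):=\int f\psi_b$.*

*(c) If $f$ has polynomial growth, then $\sqrt N(\widehat M_N-M(b))\Rightarrow\mathbf N(0,\Sigma_b)$, where $\Sigma_b$ is the long-run covariance matrix of the stationary sequence $f(X_{lh})$.*

*(d) For $t>0$, the transition density $p_t(x,y)$ is positive and continuous in $(x,y)$.*

For (a) and (b), see Hu and Xi (2020, Section 2). Part (c) follows from $V$-uniform ergodicity with $V(x)=1+x^{2r}$; see Stramer et al. (1996) and Meyn and Tweedie (2009, Theorem 17.0.1). For (d), see Itô and McKean (1965, Section 4.11).

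By (a), the $\psi_b$ are exactly the probability densities whose logarithm is continuous and consists of at most $m$ strictly concave quadratic pieces. The drift is recovered as $b=\frac{\sigma^2}2(\log\psi_b)'$, with the left derivative at the knots.

For a finite sequence $y$, let $\operatorname{sc}(y)$ be its number of sign changes after zeros are deleted. For a piecewise polynomial $u$, let $\operatorname{sc}(u)$ be the maximum of $\operatorname{sc}(u(x_0),\dots,u(x_r))$ over increasing sequences that avoid the knots. By putting one simple zero at each sign change, we obtain a polynomial $P$ with

$$
P\ne0,\qquad \deg P=\operatorname{sc}(u),\qquad Pu\ge0\ \text{ a.e.}\tag{2.1}
$$

For $\varepsilon\in\{-1,1\}^{m-1}$, let $\mathcal B_m(\varepsilon)$ be the set of regular drifts with $\operatorname{sign}J_i=\varepsilon_i$ for all $i$.

**Lemma 2.2.** *Let $b,\tilde b\in\mathcal B_m$ and $D=\log(\psi_b/\psi_{\tilde b})$. Then $\operatorname{sc}(D)\le4m-2$. If $b,\tilde b\in\mathcal B_m(\varepsilon)$, then $\operatorname{sc}(D)\le4m-3-\operatorname{sc}(\varepsilon)$.*

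*Proof.* Put $k=2m-2$ and $d=b-\tilde b=\frac{\sigma^2}2D'$. Since $D$ is continuous and piecewise smooth, $\operatorname{sc}(D)\le\operatorname{sc}(d)+1$.

List the $k$ thresholds of the two drifts in increasing order. Where two coincide, let $b$ switch first and $\tilde b$ second, with a piece of length zero in between. Let $l_j$ and $r_j$ be the values of $d$ just before and just after the $j$-th switch. Let $y_-$ and $y_+$ be values of $d$ far enough to the left and right that its sign is constant beyond them. As $d$ is affine on each piece,

$$
\operatorname{sc}(d)\le\operatorname{sc}(y)\le2k+1,\qquad y=(y_-,l_1,r_1,\dots,l_k,r_k,y_+).
$$

This gives the first bound.

For the second, put $s=\operatorname{sc}(\varepsilon)$. The signs of the numbers $r_j-l_j$ form an interleaving of $\varepsilon$ and $-\varepsilon$. They therefore contain alternating subsequences of length $s+1$ starting with either sign, so they change at least $s+1$ times.

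Perturb the zero entries of $y$ to small nonzero values. This does not decrease $\operatorname{sc}(y)$ or alter the signs of $r_j-l_j$. Put $z=(y_-,-l_1,r_1,\dots,-l_k,r_k,-y_+)$, so that $\operatorname{sc}(y)+\operatorname{sc}(z)=2k+1$. At least one of $-l_j$ and $r_j$ has the sign of $r_j-l_j$, so $\operatorname{sc}(z)\ge s+1$. Hence $\operatorname{sc}(D)\le2k+1-s=4m-3-s$. $\square$

**Lemma 2.3.** *Let $b\in\mathcal B_m$. Let $\mathcal Q$ be the $3m$-dimensional space of functions, not necessarily continuous, that are polynomials of degree at most two on each regime. Then*

$$
u\mapsto\Big(\int x^ju\,\psi_b\Big)_{0\le j\le3m-1}
$$

*is a bijection from $\mathcal Q$ to $\mathbb R^{3m}$. If $b$ is regular and $K\ge3m-1$, the Jacobian of the first $K$ power moments with respect to $\vartheta$ has rank $3m-1$.*

*Proof.* A nonzero $u\in\mathcal Q$ has $\operatorname{sc}(u)\le2m+(m-1)$. The polynomial in (2.1) gives $\int Pu\,\psi_b>0$, which proves the first claim.

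The power moments are smooth in $\vartheta$, being ratios of sums of Gaussian integrals over the regimes. Their derivatives in a direction $(\dot\alpha,\dot\beta,\dot\theta)$ are $\int x^ju\,\psi_b$, where $u\in\mathcal Q$ is the derivative of $\log\psi_b$ and $\int u\,\psi_b=0$. If they vanish, then $u=0$ by the first claim. But $u'=2\sigma^{-2}(\dot\beta_i-\dot\alpha_ix)$ on regime $i$, and $u$ jumps by $-2\sigma^{-2}J_i\dot\theta_i$ at $\theta_i$. So the direction is zero. $\square$

**Remark 2.4.** With known thresholds the $\psi_b$ form an exponential family, and the $2m$ functions $x,x^2,(x-\theta_i)_+,(x-\theta_i)_+^2$ identify it. Indeed, equality of these moments gives $\int(\psi_b-\psi_{\tilde b})\log(\psi_b/\psi_{\tilde b})=0$. The same standard argument applies to the conditional density on one regime. It shows that each pair of conditional moment equations in Hu and Xi (2020, Section 3.3) has at most one solution $(\alpha_i,\beta_i)$ with $\alpha_i>0$.

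## 3. Identify $\alpha_i$, $\beta_i$ and $\theta_i$

We distinguish three cases, according to the test functions and to what is known about the jumps.

### 3.1. Case I: Arbitrary test functions

We look for two drifts with equal moments near an ordinary OU drift. For distinct points $t=(t_1,\dots,t_k)$, let $\mathcal S_t$ be the space of functions

$$
D(x)=q(x)+\sum_{i=1}^k\big[a_i(x-t_i)_++c_i(x-t_i)_+^2\big],\qquad \deg q\le2.\tag{3.1}
$$

Its dimension is $2k+3$. Let $F$ be a finite-dimensional space of test functions, taken modulo null sets. Let $\phi$ be a normal density and write $\langle f,D\rangle=\int fD\phi$. We shall need the condition

$$
f\in F\ \text{ and }\ \langle f,D\rangle=0\ \text{ for all }D\in\mathcal S_t\quad\Longrightarrow\quad f=0.\tag{3.2}
$$

**Lemma 3.1.** *Let $k=2m-2$ and $1\in F$, and assume (3.2). Let $D\in\mathcal S_t\setminus\{0\}$ be orthogonal to $F$. Split the knots into two sets $T_1,T_2$ of $m-1$ points each. Then there are different drifts $b,\tilde b\in\mathcal B_m$, with thresholds $T_1$ and $T_2$, such that*

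$$
\int f\psi_b=\int f\psi_{\tilde b}\qquad\text{for all }f\in F.
$$

*If $a_i\ne0$, the jump of $b$ at $t_i\in T_1$ has the sign of $a_i$, and the jump of $\tilde b$ at $t_i\in T_2$ has the sign of $-a_i$.*

*Proof.* Write each $u\in\mathcal S_t$ as $u=u^{(1)}-u^{(2)}$, where $u^{(1)}$ consists of the polynomial part in (3.1) and the terms with knots in $T_1$. For $u$ near zero, the functions $\log\phi+u^{(1)}$ and $\log\phi+u^{(2)}$ are strictly concave on each piece. Define $\Phi(u)\in F^*$ by

$$
\Phi(u)(f)=\int f\,\big(e^{u^{(1)}}-e^{u^{(2)}}\big)\phi .
$$

Since $|u^{(j)}(x)|\le C\|u\|(1+x^2)$, dominated convergence shows that $\Phi$ is $C^1$ near zero. We have $\Phi(0)=0$, and the derivative at zero is $u\mapsto\langle\cdot,u\rangle$. By (3.2) this derivative is onto.

The implicit function theorem gives a curve $u_\delta=\delta D+o(\delta)$ with $\Phi(u_\delta)=0$. As $1\in F$, the functions $\phi\exp(u_\delta^{(1)})$ and $\phi\exp(u_\delta^{(2)})$ have the same integral. Dividing by it, we obtain densities $\psi_b,\psi_{\tilde b}$ with equal $F$-moments and with $\log(\psi_b/\psi_{\tilde b})=u_\delta\ne0$. The jumps at $t_i$ are $\pm\frac{\sigma^2}2(\delta a_i+o(\delta))$. Take $\delta>0$ small. $\square$

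If $\dim F\le2k+2$, a nonzero $D$ orthogonal to $F$ exists for dimensional reasons. The difficulty is (3.2). To restate it, put

$$
F^0=\{f\in F:\langle f,x^j\rangle=0\text{ for }j=0,1,2\},\qquad G_f(t)=\frac12\int(x-t)_+^2f(x)\phi(x)\,dx .
$$

The function $G_f$ is $C^2$, and $G_f''(t)=\int_t^\infty f\phi$. For $f\in F^0$ and $D$ as in (3.1),

$$
\langle f,D\rangle=\sum_{i=1}^k\big[2c_iG_f(t_i)-a_iG_f'(t_i)\big].\tag{3.3}
$$

Thus (3.2) says that no nonzero $f\in F^0$ has $G_f(t_i)=G_f'(t_i)=0$ for all $i$.

For a given $\phi$, this can fail for every choice of knots. For instance, let $F$ contain $g_j'''/\phi$ for $k+1$ smooth bump functions $g_j$ with disjoint supports. Any $k$ knots miss one of the supports. The next proposition, proved in Appendix A, shows that a suitable $\phi$ removes every obstruction.

**Proposition 3.2.** *Let $k\ge2$ and let $F$ be a space of test functions.*

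*(i) If $\dim F\le2k+3$, there are a normal density $\phi$ and distinct $t_1,\dots,t_k$ for which (3.2) holds.*

*(ii) Suppose that $\dim F=2k+2$, and that either $k=2$ or all functions in $F$ are real analytic on $\mathbb R$. Then we can also arrange that every nonzero $D\in\mathcal S_t$ orthogonal to $F$ has $a_1\cdots a_k\ne0$.*

Our main result follows.

**Theorem 3.3.** *Let $m\ge2$ and $K\le4m-3$. For any test functions $f_1,\dots,f_K$ there are different drifts $b,\tilde b\in\mathcal B_m$ with*

$$
\int f_j\psi_b=\int f_j\psi_{\tilde b},\qquad j=1,\dots,K.
$$

*If $m=2$, or if the $f_j$ are real analytic on $\mathbb R$, both drifts can be chosen regular.*

*Proof.* Let $k=2m-2$. Enlarge the span of $1,f_1,\dots,f_K$ by monomials to a space $F$ of dimension $4m-2=2k+2$. Choose $\phi$ and $t$ by Proposition 3.2. Since $\dim\mathcal S_t=2k+3$, some nonzero $D\in\mathcal S_t$ is orthogonal to $F$. Now apply Lemma 3.1. $\square$

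The vector $\widehat M_N$ has the same limit under $b$ and $\tilde b$, so no fixed continuous function of it is consistent under both. Under an additional assumption, discontinuous and $N$-dependent estimators fail too. The proof is in Appendix B.

**Theorem 3.4.** *In Theorem 3.3, suppose that the $f_j$ have polynomial growth. Suppose also that they are $C^1$ on an open set on which $f_1',\dots,f_K'$ are linearly independent. Then, for every $h>0$, the total variation distance between the laws of $\widehat M_N$ under $b$ and $\tilde b$ converges to a number less than one. In particular, no sequence of measurable functions of $\widehat M_N$ estimates the drift consistently under both.*

**Remark 3.5.** Theorem 3.3 does not follow from the topology of the model. For $m=2$, the five continuous quantities

$$
\alpha_1,\quad \beta_1,\quad \alpha_2,\quad \beta_2,\quad \theta_1\big[(\alpha_1-\alpha_2)^2+(\beta_1-\beta_2)^2\big]
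$$

depend only on $b$ and determine it. Yet no five stationary expectations do so.

### 3.2. Case II: Power moments

Take $f=(x,x^2,\dots,x^{4m-2})$ and write $M(\vartheta)$ for the vector of moments. Let $\widehat\vartheta_N$ be any measurable choice satisfying

$$
|M(\widehat\vartheta_N)-\widehat M_N|^2\le\inf_{\vartheta'}|M(\vartheta')-\widehat M_N|^2+N^{-2},\tag{3.4}
$$

where the infimum is over the whole parameter set of (1.1). For example, take the first point of a fixed dense sequence that satisfies (3.4).

**Theorem 3.6.** *The functions $x,\dots,x^{4m-2}$ identify $\mathcal B_m$. If the true drift $b$ is regular, then for every $h>0$ we have $\widehat\vartheta_N\to\vartheta$ almost surely, and*

$$
\sqrt N(\widehat\vartheta_N-\vartheta)\Rightarrow\mathbf N\big(0,\Gamma^+\Sigma_b(\Gamma^+)^T\big),\qquad \Gamma=\nabla M(\vartheta),\quad\Gamma^+=(\Gamma^T\Gamma)^{-1}\Gamma^T .
$$

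*Proof.* Let $b,\tilde b\in\mathcal B_m$. The difference $\psi_b-\psi_{\tilde b}$ has the sign of $\log(\psi_b/\psi_{\tilde b})$. By Lemma 2.2 and (2.1), there is a polynomial $P$ of degree at most $4m-2$, with coefficient vector of norm one, such that

$$
\int|P|\,|\psi_b-\psi_{\tilde b}|=\int P(\psi_b-\psi_{\tilde b})\le|M(b)-M(\tilde b)|.\tag{3.5}
$$

This proves identification.

Now let $b$ be regular. We claim that $M(\vartheta_n)\to M(\vartheta)$ implies $\vartheta_n\to\vartheta$. Let $b_n$ be the corresponding drifts. From any subsequence, extract a further one along which the polynomials in (3.5) converge to a nonzero polynomial and the thresholds converge in $[-\infty,\infty]$. By (3.5) we may also assume that $\log\psi_{b_n}\to\log\psi_b$ almost everywhere.

Quadratic polynomials that converge at three points have convergent coefficients. Hence $\log\psi_b$ is quadratic on every interval free of limiting thresholds. Since $\log\psi_b$ has $m-1$ kinks, the limiting thresholds are $\theta_1,\dots,\theta_{m-1}$. The coefficients on each regime then converge to those of $b$, which proves the claim.

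By (3.4),

$$
|M(\widehat\vartheta_N)-M(\vartheta)|\le2|\widehat M_N-M(\vartheta)|+N^{-1}.
$$

Strong consistency follows from the claim and Proposition 2.1(b).

The rest is the usual argument for moment estimators (Hansen, 1982). By Lemma 2.3, $\Gamma$ has full column rank, so $\widehat v_N=\sqrt N(\widehat\vartheta_N-\vartheta)$ is bounded in probability. Put $Z_N=\sqrt N(\widehat M_N-M(\vartheta))$. Uniformly for bounded $v$,

$$
N\big|M(\vartheta+v/\sqrt N)-\widehat M_N\big|^2=|\Gamma v-Z_N|^2+o_P(1).
$$

Comparing $v=\widehat v_N$ with $v=\Gamma^+Z_N$ in (3.4) gives $|\Gamma(\widehat v_N-\Gamma^+Z_N)|^2=o_P(1)$. Proposition 2.1(c) completes the proof. $\square$

Theorems 3.3 and 3.6 show that the least number of test functions identifying $\mathcal B_m$ is exactly $4m-2$.

### 3.3. Case III: Power moments with known signs of the jumps

Knowing the direction of each jump reduces the number of power moments needed.

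**Theorem 3.7.** *Let $\varepsilon\in\{-1,1\}^{m-1}$ and $s=\operatorname{sc}(\varepsilon)$. The functions $x,\dots,x^K$ identify $\mathcal B_m(\varepsilon)$ if and only if $K\ge4m-3-s$. In particular, the first $3m-1$ power moments suffice if and only if the signs alternate.*

*Proof.* Sufficiency follows as in (3.5) from the second bound of Lemma 2.2.

For necessity, put $k=2m-2$ and $K=4m-4-s=2k-s$. Let $F$ be the space of polynomials of degree at most $K$, let $\phi$ be the standard normal density, and fix $t_1<\dots<t_k$. Then $F^0$ is spanned by the Hermite polynomials $\mathrm{He}_3,\dots,\mathrm{He}_K$, and $G_{\mathrm{He}_j}=\mathrm{He}_{j-3}\,\phi$. So the functions $G_f$, $f\in F^0$, are the products $R\phi$ with $R$ a polynomial of degree at most $K-3$. A nonzero such $R$ cannot have $k$ double zeros, so (3.2) holds.

Divide $\varepsilon$ into maximal blocks $B_1,\dots,B_{s+1}$ of constant sign. The sequence

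$$
B_1,\,-B_1,\,B_2,\,-B_2,\,\dots,\,B_{s+1},\,-B_{s+1}
$$

has length $k$ and $s+1$ sign changes. Choose a polynomial $Q$ of degree $s+1$ whose signs at $t_1,\dots,t_k$ form this sequence.

Let $\omega(x)=\prod_i(x-t_i)$. For $\deg R\le K-3$, the rational function $QR/\omega^2$ is $O(x^{-2})$ at infinity, so its residues sum to zero:

$$
\sum_{i=1}^k\Big[\frac{Q(t_i)}{\omega'(t_i)^2}R'(t_i)+e_iR(t_i)\Big]=0 .
$$

The constants $e_i$ do not depend on $R$. Define $a_i$ and $c_i$ by

$$
a_i\phi(t_i)=\frac{Q(t_i)}{\omega'(t_i)^2},\qquad 2c_i\phi(t_i)-a_i\phi'(t_i)=-e_i .
$$

By (3.3), the function $D$ in (3.1) is orthogonal to $F^0$ for every $q$. Choose $q$ so that $D$ is also orthogonal to $1,x,x^2$. Then $D$ is orthogonal to $F$.

Let $T_1$ consist of the knots belonging to the blocks $B_j$, and $T_2$ of those belonging to the blocks $-B_j$. Lemma 3.1 gives two different drifts in $\mathcal B_m(\varepsilon)$ with the same first $K$ moments. $\square$

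## 4. Examples with as many equations as unknowns

Consider (1.2) with $f=(x,\dots,x^{3m-1})$. By Lemma 2.3 its Jacobian is nonsingular at every regular drift, so a local check reveals no difficulty.

**Example 4.1.** Let $m=2$ and $t=(-1,1)$, and let $\phi$ be standard normal. The function

$$
\max(|x|,1)=-x+(x+1)_++(x-1)_+
$$

is even, so it is orthogonal to $\mathrm{He}_3$ and $\mathrm{He}_5$. By two integrations by parts, its product with $\mathrm{He}_4$ is $2\,\mathrm{He}_2(1)\phi(1)=0$. After subtracting a quadratic polynomial, it is therefore orthogonal to all polynomials of degree at most five. Condition (3.2) holds as in Section 3.3.

Lemma 3.1 gives two drifts with the same five moments. One jumps upwards at the threshold $-1$, and the other jumps downwards at the threshold $+1$.

For general $m$, all directions of the jumps can be compatible with the same data.

**Theorem 4.2.** *There is a nonempty open set $\mathcal Y\subset\mathbb R^{3m-1}$ such that, for every $y\in\mathcal Y$ and every $\varepsilon\in\{-1,1\}^{m-1}$, some drift in $\mathcal B_m(\varepsilon)$ has $y$ as its vector of first $3m-1$ power moments. If the true moments lie in $\mathcal Y$, then almost surely, for all large $N$, the system (1.2) with these powers has at least $2^{m-1}$ solutions with nonsingular Jacobians.*

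*Proof.* Let $g_0(x)=-mx^2+\sum_{i=1}^{m-1}(x-i)_+^2$. For $v\in\mathbb R^{m-1}$ and $z=(q,a,c)\in\mathbb R^{2m+1}$, where $\deg q\le2$, define

$$
g^\delta_{v,z}(x)=-mx^2+\delta^2q(x)+\sum_{i=1}^{m-1}\Big[(2\delta v_i+\delta^2a_i)(x-i-\delta v_i)_++(1+\delta^2c_i)(x-i-\delta v_i)_+^2\Big].
$$

For bounded $(v,z)$ and small $\delta>0$, the function $\exp g^\delta_{v,z}$ is proportional to $\psi_b$ for some $b\in\mathcal B_m$. We have

$$
2\delta v_i(x-i-\delta v_i)+(x-i-\delta v_i)^2=(x-i)^2-\delta^2v_i^2 .
$$

Hence $\delta^{-2}(g^\delta_{v,z}-g_0)$ is bounded by $C(1+x^2)$, and for $x\notin\{1,\dots,m-1\}$ it converges to

$$
u_{v,z}(x)=q(x)+\sum_{i=1}^{m-1}\big[-v_i^2\,\mathbf 1(x>i)+a_i(x-i)_++c_i(x-i)_+^2\big].
$$

Both statements are uniform for bounded $(v,z)$. By dominated convergence,

$$
\Psi_\delta(v,z):=\delta^{-2}\Big(\int x^j\big(e^{g^\delta_{v,z}}-e^{g_0}\big)\Big)_{j=0}^{3m-1}\longrightarrow\Psi_0(v,z):=\Big(\int x^ju_{v,z}\,e^{g_0}\Big)_{j=0}^{3m-1}
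$$

uniformly on bounded sets.

By Lemma 2.3, $\Psi_0$ is a local diffeomorphism at each point $(\varepsilon,0)$, and it takes the same value $y_*$ at all these points. Choose a closed ball $B(y_*,2\rho)$ on which all the local inverses $\chi_\varepsilon$ are defined and satisfy $|v_i-\varepsilon_i|\le1/2$. Fix $\delta$ so small that $|\Psi_\delta\circ\chi_\varepsilon-\mathrm{id}|\le\rho$ on this ball, and that $2\delta v_i+\delta^2a_i$ has sign $\varepsilon_i$ on the range of $\chi_\varepsilon$.

For $|y-y_*|<\rho$, the map $\eta\mapsto\eta+y-\Psi_\delta(\chi_\varepsilon(\eta))$ sends the ball into itself. By Brouwer's theorem, $y$ is a value of $\Psi_\delta\circ\chi_\varepsilon$. Thus an open set of unnormalized moment vectors is attained with every sign pattern. Division by the moment of order zero is an open map, and its image is the required $\mathcal Y$. The last assertion follows from Proposition 2.1(b) and Lemma 2.3. $\square$

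## 5. Conclusion

With $\sigma$ known, the method (1.2) extends to unknown thresholds at any fixed time step. Known thresholds require $2m$ equations, and each unknown threshold costs exactly two more. For two regimes, the five unknowns require six averages, however the test functions are chosen.

Three questions are not settled here.

- For $m\ge3$ and test functions that are not analytic, we have not shown that the two drifts in Theorem 3.3 can be chosen regular.
- The lower bound does not cover functions of several consecutive observations, or functions that depend on the data or on the parameter.
- If the volatility depends on the regime, $\log\psi$ may jump at the thresholds. Each knot then contributes three vectors to the argument of Appendix A instead of two, and Lovász's theorem no longer applies.

## Appendix A. Proof of Proposition 3.2

Let $F$ be a space of test functions of dimension $n\ge3$. We first choose $\phi$.

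For an open set $E\subset\mathbb R$, let $F_E=\{f\in F:f=0\text{ a.e. on }E\}$. This is the intersection of the spaces $F_J$ over the rational intervals $J\subset E$, and finitely many of them suffice because $n<\infty$. So the family $\mathcal H$ of all spaces $F_E$ is countable.

For $H\in\mathcal H$, let $O(H)$ be the largest open set on which all members of $H$ vanish almost everywhere. The components of the sets $O(H)$ form a countable family $\mathcal I$ of intervals. Note that $F\in\mathcal H$ and $\mathbb R\in\mathcal I$, and that neither family depends on $\phi$. For an interval $I$, put

$$
\Lambda_I(f)=\Big(\int_Ix^jf\phi\Big)_{j=0,1,2}.
$$

**Lemma A.1.** *Let $\phi$ be the $\mathbf N(\mu,1)$ density. For all but countably many $\mu$, the restriction of $\Lambda_I$ to $H$ has rank $\min\{3,\dim H|_I\}$ for every $H\in\mathcal H$ and $I\in\mathcal I$.*

*Proof.* Fix $H$ and $I$, and let $r$ be this minimum. The rank is at most $r$. If $r\ge1$, take $f_1,\dots,f_r\in H$ that are linearly independent on $I$. The entire functions

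$$
\mu\mapsto\int_If_i(x)e^{\mu x-x^2/2}dx
$$

are linearly independent, by uniqueness of the Fourier transform. Their Wronskian is therefore a nonzero entire function. For real $\mu$ it is a positive multiple of $\det\big(\int_Ix^{j-1}f_i\phi\big)_{i,j\le r}$. So the rank is $r$ outside a countable set of $\mu$. Take the union of these sets over $H$ and $I$. $\square$

Fix such a $\phi$. In particular, $\Lambda_{\mathbb R}$ maps $F$ onto $\mathbb R^3$, and $\dim F^0=n-3$.

For a subspace $Y\subset F^0$, define a $C^2$ curve in the dual space $Y^*$ by $\gamma_Y(t)(f)=G_f(t)$. If $G_f$ vanishes on an interval, then $f=0$ almost everywhere on it. Hence the values of $\gamma_Y$ span $Y^*$. The next lemma says that if this curve breaks into separate parts, each part needed to span $Y^*$ uses three further dimensions of $F$.

**Lemma A.2.** *Let $Y\ne\{0\}$. Let $U_1,\dots,U_r$, $r\ge0$, be subspaces of $Y^*$ with pairwise trivial intersections. Suppose that $\gamma_Y(t)\in\bigcup_iU_i$ whenever $\gamma_Y(t)$ and $\gamma_Y'(t)$ are linearly independent. Then $Y^*=C_1+\dots+C_p$ for distinct subspaces $C_j$, each of which is one-dimensional or one of the $U_i$, and*

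$$
n\ge\dim Y+3p .
$$

*Proof.* Write $\gamma=\gamma_Y$. Let $\mathcal C$ consist of the nonzero $U_i$ and of the one-dimensional subspaces contained in no $U_i$. Every nonzero vector lies in exactly one member of $\mathcal C$.

*Step 1. If $(\gamma,\gamma',\gamma'')(t_0)\ne0$, then near $t_0$ the curve stays in one member of $\mathcal C$ and has no zero except possibly $t_0$.*

Suppose first that $0\ne\gamma(t_0)\in C\in\mathcal C$. On a small open interval $J\ni t_0$, the curve avoids zero and all $U_i\ne C$. On the open set $J'=\{t\in J:\gamma(t)\notin C\}$, the vector $\gamma'$ is then a multiple of $\gamma$. So the direction of $\gamma$ is constant on each component of $J'$. Such a component would have an endpoint in $J$, where $\gamma$ is a nonzero vector of $C$. By continuity, $\gamma$ would lie in $C$ on the whole component, which is impossible. Hence $J'$ is empty.

Suppose next that $\gamma(t_0)=0$, and let $w$ be the first nonzero vector among $\gamma'(t_0),\gamma''(t_0)$. By Taylor's formula, $t_0$ is an isolated zero. By the first case, the curve stays in one member of $\mathcal C$ on each side of $t_0$. Both members contain $w$, so they coincide.

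*Step 2. Choice of intervals.*

Successively choose points $s_j$ with $\gamma(s_j)\notin C_1+\dots+C_{j-1}$, and let $C_j\in\mathcal C$ contain $\gamma(s_j)$. Stop when $C_1+\dots+C_p=Y^*$. Let $I_j$ be the maximal open interval containing $s_j$ on which $\gamma$ lies in $C_j$.

By Step 1 and maximality, $\gamma,\gamma',\gamma''$ all vanish at every finite endpoint $e$ of $I_j$. This means that

$$
\int_e^\infty qf\phi=0\qquad\text{for all }f\in Y\text{ and }\deg q\le2.\tag{A.1}
$$

The same holds trivially for $e=\infty$, and for $e=-\infty$ because $Y\subset F^0$. Therefore $\Lambda_{I_j}$ vanishes on $Y$.

We claim that $I_j\in\mathcal I$. Clearly $I_j\subset O(F_{I_j})$. Suppose that a finite endpoint $e$ also belongs to $O(F_{I_j})$. If $f\in Y$ is annihilated by $C_j$, then $G_f=0$ on $I_j$. So $f\in F_{I_j}$, and $f$ vanishes almost everywhere near $e$. Then $G_f$ is a polynomial near $e$ which vanishes on one side, hence on both. Thus $\gamma$ lies in $C_j$ near $e$, contrary to maximality. So $I_j$ is a component of $O(F_{I_j})$.

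*Step 3. The count.*

Let $H_j=F_{I_1\cup\dots\cup I_{j-1}}$. Choose $f\in Y$ that is annihilated by $C_1+\dots+C_{j-1}$ and has $G_f(s_j)\ne0$. Then $f\in H_j$. Moreover, $f$ does not vanish almost everywhere on $I_j$, since otherwise (A.1) at the right endpoint would give $G_f(s_j)=0$.

As $\Lambda_{I_j}(f)=0$, the rank of $\Lambda_{I_j}$ on $H_j$ is less than $\dim H_j|_{I_j}$. By Lemma A.1 the rank is three. Also, $\Lambda_{I_i}$ vanishes on $H_j$ for $i<j$. By this triangular structure, the map

$$
(\Lambda_{I_1},\dots,\Lambda_{I_p}):F\to\mathbb R^{3p}
$$

is onto. Its kernel contains $Y$, which proves the inequality. $\square$

We use the following theorem of Lovász (1980); see also Schrijver (2003, Chapter 43).

**Theorem A.3 (Lovász).** *Let $\mathcal L$ be a finite family of two-dimensional subspaces of a finite-dimensional vector space $V$. The largest size of a subfamily whose sum is direct equals the minimum of*

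$$
\dim A+\sum_i\Big\lfloor\tfrac12\dim\Big(\big(A+\textstyle\sum_{\ell\in\mathcal L_i}\ell\big)/A\Big)\Big\rfloor
$$

*over all subspaces $A\subset V$ and all partitions $\{\mathcal L_i\}$ of $\mathcal L$.*

From now on let $V=(F^0)^*$, $\gamma=\gamma_{F^0}$ and $\ell_t=\operatorname{span}\{\gamma(t),\gamma'(t)\}$. By (3.3), condition (3.2) is equivalent to $\ell_{t_1}+\dots+\ell_{t_k}=V$.

*Proof of Proposition 3.2(i).* Condition (3.2) passes to subspaces. We may therefore enlarge $F$ to dimension $n=2k+3$ before choosing $\phi$. Then $\dim V=2k$, and points whose spaces $\ell_{t_1},\dots,\ell_{t_k}$ span $V$ are necessarily distinct. Suppose that there are no such points.

We claim that there are a subspace $A\subset V$ and subspaces $A_1,\dots,A_r\supset A$ such that

$$
\dim A+\sum_{i=1}^r\big\lfloor\tfrac12\dim(A_i/A)\big\rfloor\le k-1\tag{A.2}
$$

and, for every real $t$,

$$
\dim\big((\ell_t+A)/A\big)\le1\qquad\text{or}\qquad\ell_t\subset A_i\ \text{ for some }i.\tag{A.3}
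$$

To see this, enumerate the rationals. Apply Theorem A.3 to the two-dimensional $\ell_t$ with $t$ among the first $\nu$ rationals. Discard the parts of the partition whose dimension modulo $A$ is at most one. At most $k-1$ parts remain, and we obtain (A.2), together with (A.3) for these $\nu$ points.

Along a subsequence of $\nu$, the number $r$ and all dimensions are constant, and the subspaces converge in the Grassmannians. For fixed dimensions, (A.3) is a closed condition on $(t,A,A_1,\dots,A_r)$. So the limiting subspaces satisfy it for all rational $t$, and then for all real $t$. This proves the claim.

Let $a=\dim A$, and let $Y\subset F^0$ be the annihilator of $A$. Then $Y^*=V/A$ has dimension $2k-a>0$, and $\gamma_Y$ is the image of $\gamma$. Put $U_i=A_i/A$. Whenever two of these spaces intersect nontrivially, replace them by their sum. This preserves (A.2), because

$$
\Big\lfloor\frac{d+d'-1}2\Big\rfloor\le\Big\lfloor\frac d2\Big\rfloor+\Big\lfloor\frac{d'}2\Big\rfloor .
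$$

After finitely many replacements, Lemma A.2 applies by (A.3). Since $\dim C_j\le1+2\lfloor\frac12\dim C_j\rfloor$, inequality (A.2) gives

$$
2k-a\le\sum_{j=1}^p\dim C_j\le p+2(k-1-a).
$$

Thus $p\ge a+2$. But Lemma A.2 also gives $2k+3\ge2k-a+3p$, that is, $3p\le a+3$. These two bounds contradict each other. $\square$

*Proof of Proposition 3.2(ii).* Now $n=2k+2$ and $\dim V=2k-1$. Let $\Delta_i(t)$ be the determinant of the vectors $\gamma(t_1),\gamma'(t_1),\dots,\gamma(t_k),\gamma'(t_k)$ with $\gamma'(t_i)$ omitted.

It is enough to find $t$ with $\Delta_i(t)\ne0$ for all $i$. The knots are then distinct and (3.2) holds. If $D$ is orthogonal to $F$ and some $a_i=0$, then (3.3) and $\Delta_i(t)\neq0$ force all $a_j$ and $c_j$ to vanish. So $D=q$, and $q=0$ because $\Lambda_{\mathbb R}$ is onto.

Suppose that the functions in $F$ are real analytic. Then so is $\gamma$. Let $U\subset V$ have codimension at least two. If $\gamma$ and $\gamma'$ were everywhere dependent modulo $U$, the image of $\gamma$ in $V/U$ would lie in a one-dimensional subspace on some interval, and hence everywhere. This is impossible, since $\gamma$ spans $V$.

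We can therefore choose $k-1$ planes $\ell_t$ one after another with direct sum, and then a value of $\gamma$ outside their sum. So no $\Delta_i$ vanishes identically. By analyticity, neither does their product.

Finally, let $k=2$, with $F$ arbitrary. Then $n=6$ and $\dim V=3$. Suppose that at most one plane occurs among the $\ell_t$. Lemma A.2 with $Y=F^0$ then gives $p\ge2$ and $6\ge3+3p$, which is false. Hence there are two different planes $\ell_{t_1}$ and $\ell_{t_2}$.

If $\gamma$ lay in $\ell_{t_1}$ throughout a neighbourhood of $t_2$, the planes would coincide. So a small change of $t_2$ makes $\gamma(t_2)\notin\ell_{t_1}$, while $\ell_{t_2}$ remains a plane. In the same way, a sufficiently small change of $t_1$ also makes $\gamma(t_1)\notin\ell_{t_2}$. Then $\Delta_1(t)\Delta_2(t)\ne0$. $\square$

## Appendix B. Proof of Theorem 3.4

Fix $b\in\mathcal B_m$ and put $Z_N=\sqrt N(\widehat M_N-M(b))$. We show that $\Sigma_b$ is nonsingular and that the law of $Z_N$ converges to $\mathbf N(0,\Sigma_b)$ in total variation. This proves the theorem, because $M(b)=M(\tilde b)$ and two nondegenerate normal laws are at distance less than one. A consistent estimator would yield a test between $b$ and $\tilde b$ with both errors tending to zero, and so would force the distance to tend to one.

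We use the splitting technique; see Nummelin (1978), and Bally and Caramellino (2016) for its use with independent summands.

Choose $x_1,\dots,x_K$ in the given open set so that the matrix $(f_j'(x_l))$ is invertible. Then $(y_1,\dots,y_K)\mapsto\sum_lf(y_l)$ is a diffeomorphism from a bounded neighbourhood of $(x_1,\dots,x_K)$ onto an open set. Let $\rho$ be a probability density with compact support in that open set and with $\sqrt\rho$ smooth.

Condition on the observations $Y_j=X_{j(K+1)h}$, $j\ge0$. The blocks of $K$ observations between them are conditionally independent, with densities

$$
\frac{p_h(Y_j,y_1)\,p_h(y_1,y_2)\cdots p_h(y_K,Y_{j+1})}{p_{(K+1)h}(Y_j,Y_{j+1})}.
$$

Call a block good if $|Y_j|\le1$ and $|Y_{j+1}|\le1$. By Proposition 2.1(d), there is $c\in(0,1)$ such that the conditional law of the sum of $f$ over any good block dominates $c\rho$. By the ergodic theorem for the chain $(Y_j,Y_{j+1})$, the good blocks have a positive limiting frequency.

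For each good block, draw its sum from $\rho$ with probability $c$, and from the remaining part of its law otherwise. This represents $N\widehat M_N$ in law as

$$
R_N+\xi_1+\dots+\xi_{L_N}.
$$

Here the $\xi_i$ are independent with density $\rho$ and are independent of $(R_N,L_N)$. Moreover, $\mathbb P(L_N<c'N)\to0$ for some $c'>0$.

The squared Hellinger distance between $\rho$ and its shift by $w$ is at most $C|w|^2$. Given $L_N=L\ge c'N$, shift each $\xi_i$ by $\sqrt N\,v/L$. The squared Hellinger distance between the two product laws is at most $C|v|^2/c'$. Consequently, for all $v\in\mathbb R^K$,

$$
d_{TV}(Z_N+v,Z_N)\le C'|v|+\mathbb P(L_N<c'N).\tag{B.1}
$$

Let $\zeta$ be an independent standard normal vector, and let $\eta>0$. By Proposition 2.1(c), the density of $Z_N+\eta\zeta$ converges pointwise to that of $\mathbf N(0,\Sigma_b+\eta^2\mathrm{Id})$. By Scheffé's lemma it converges in $L^1$. Averaging (B.1) over $v=\eta\zeta$, we get

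$$
\limsup_{N\to\infty}d_{TV}\big(Z_N,\mathbf N(0,\Sigma_b+\eta^2\mathrm{Id})\big)\le C''\eta .\tag{B.2}
$$

In particular, the normal laws in (B.2) for $\eta$ and $2\eta$ are at distance $O(\eta)$. If $\Sigma_b$ had a null direction, their projections on it would be $\mathbf N(0,\eta^2)$ and $\mathbf N(0,4\eta^2)$, whose distance is a positive constant. So $\Sigma_b$ is nonsingular. Letting $\eta\to0$ in (B.2) completes the proof. $\square$
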